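# A short convergence proof for an outer space algorithm for the sum of several affine fractional functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the global convergence theorem for the outer space branch-and-reduction algorithm of Li, Feng, Jiao and Shang. The algorithm minimizes a sum of affine ratios with nonvanishing denominators over a nonempty polytope in the nonnegative orthant. One identity bounds the relaxation error by a multiple of the sum of the edge lengths of a rectangle, and each bisection contracts this sum. The argument avoids an inclusion that is used in the original proof but can fail. An example shows that the iteration bound published with the algorithm is false in general. For positive tolerances we prove a corrected bound, and we recover the published constant when the denominators have nonnegative coefficients and constant terms.

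**Keywords:** sum of affine ratios; branch-and-reduction; affine relaxation; global convergence; computational complexity

**Mathematics Subject Classification:** 90C26, 90C32

## 1. Introduction

Consider the problem

$$
\text{(SAFFP)}:\quad v=\min_{z\in\Lambda}F(z),\qquad F(z)=\sum_{m=1}^q\frac{N_m(z)}{D_m(z)},
$$

where

$$
N_m(z)=\sum_{j=1}^n h_{mj}z_j+d_m,\qquad D_m(z)=\sum_{j=1}^n g_{mj}z_j+f_m.
$$

The coefficients are real numbers of any sign, the set $\Lambda=\{z\in\mathbb R^n\mid Az\le b,\ z\ge0\}$ is nonempty and compact, and no $D_m$ vanishes on $\Lambda$. Each $D_m$ has constant sign on the convex set $\Lambda$. Negating both $N_m$ and $D_m$ where necessary, we assume throughout that $D_m>0$ on $\Lambda$.

Applications and solution methods are surveyed in [1]. Branch-and-bound algorithms for the SAFFP include those of Kuno [2], Benson [3], Jiao and Liu [4], and Jiao and Shang [5]. Our subject is the algorithm of Li, Feng, Jiao and Shang [6], which branches on the reciprocals of the denominators. The reformulation, relaxation, reduction rule and algorithm below all come from [6].

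The main theorem of [6] (Theorem 3 in its Section 3.3) asserts global convergence. Its proof follows the scheme of Horst and Tuy [7]: pass to nested rectangles, invoke the exhaustiveness of bisection, use the monotonicity of the lower bounds, and take limits in the relaxations. A second classical approach, due to Balakrishnan, Boyd and Balemi [8], finds a small rectangle by controlling volumes and aspect ratios, but region reduction need not preserve this control. A third starts from a bound on the gap in terms of the size of a region; see Schöbel and Scholz [9] and, for a multiplicative problem with a similar outer space, Zhang [10, Theorem 4.1]. Such a bound has to be established for each relaxation. The one given in [6, Section 3.4] is false. Both it and the convergence proof of [6] assume that the reciprocal denominators of a relaxed solution lie in the current rectangle, which need not happen.

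In this article we prove the convergence theorem with no additional assumption on the data. We use the outline of the third approach, together with the fact, familiar from interval methods [11], that the selected rectangles shrink. The ingredient specific to this algorithm is identity (2), which bounds the true objective value of a relaxed solution wherever its reciprocal denominators lie. Convergence then reduces to the single chain of inequalities (3). We need no nested subsequence, exhaustiveness theorem, monotonicity of lower bounds, limit of linear programs or volume estimate, and no cited result enters the proofs.

Section 2 treats the relaxation. Section 3 proves convergence and then a corrected iteration bound. Section 4 gives the counterexample, and Section 5 concludes. The convergence proof consists of Theorems 1–3 only.

## 2. Equivalent problem and its affine relaxation

For $z\in\Lambda$, put $t(z)=(1/D_1(z),\dots,1/D_q(z))$, and let $S^0=\prod_m[\min_\Lambda t_m,\max_\Lambda t_m]$. The equivalent bilinear problem is

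$$
\text{EBOP}(S^0):\quad \min\sum_{m=1}^q s_mN_m(z)\quad\text{s.t.}\quad s_mD_m(z)=1\ \ (1\le m\le q),\quad z\in\Lambda,\ s\in S^0.
$$

Its feasible points are the pairs $(z,t(z))$ with $z\in\Lambda$, and the value of such a pair is $F(z)$. Hence $(z,t(z))$ is $\epsilon$-optimal for the EBOP exactly when $F(z)\le v+\epsilon$.

For a rectangle $S=\prod_m[\underline s_m,\overline s_m]\subseteq S^0$, write

$$
w_m(S)=\overline s_m-\underline s_m,\qquad W(S)=\sum_{m=1}^q w_m(S),
$$

and define

$$
N_m^L(z,s)=d_ms_m+\sum_j\min\{h_{mj}\underline s_m,h_{mj}\overline s_m\}z_j,
$$

$$
D_m^L(z,s)=f_ms_m+\sum_j\min\{g_{mj}\underline s_m,g_{mj}\overline s_m\}z_j.
$$

Define $D_m^U$ like $D_m^L$, with max in place of min. For $z\ge0$ and $s\in S$, termwise comparison gives

$$
\begin{gathered}
0\le s_mN_m-N_m^L\le w_m(S)\sum_j|h_{mj}|z_j,\\
D_m^L\le s_mD_m\le D_m^U,\qquad D_m^U-D_m^L=w_m(S)\sum_j|g_{mj}|z_j.
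\end{gathered}\tag{1}
$$

The affine relaxation is the linear program

$$
\text{ARP}(S):\quad LB(S)=\min\sum_{m=1}^qN_m^L\quad\text{s.t.}\quad D_m^L\le1\le D_m^U\ \ (1\le m\le q),\quad z\in\Lambda,\ s\in S.
$$

If it is infeasible, set $LB(S)=+\infty$. Otherwise, let $z_S$ be the $z$-part of any optimal solution. The constant

$$
\gamma=\max_{1\le m\le q}\ \max_{z\in\Lambda}\ \sum_{j=1}^n\left(|h_{mj}|+\left|\frac{N_m(z)}{D_m(z)}\right||g_{mj}|\right)z_j
$$

is finite because $\Lambda$ is compact. It is used only in the analysis.

**Theorem 1.** Let $S\subseteq S^0$ be a rectangle.

**(i)** If $z\in\Lambda$ and $t(z)\in S$, then $LB(S)\le F(z)$.

**(ii)** If ARP$(S)$ is feasible, then $F(z_S)\le LB(S)+\gamma W(S)$.

*Proof.* (i) By (1), the pair $(z,t(z))$ is feasible for ARP$(S)$ and has value at most $F(z)$.

(ii) At an optimal pair $(z_S,s)$, both $1$ and $s_mD_m$ lie in $[D_m^L,D_m^U]$, so $|1-s_mD_m|\le D_m^U-D_m^L$. Therefore, by (1),

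$$
\frac{N_m}{D_m}-N_m^L=\frac{N_m}{D_m}\,(1-s_mD_m)+(s_mN_m-N_m^L)\le\gamma\,w_m(S).\tag{2}
$$

Sum over $m$. □

## 3. The algorithm, its convergence and its complexity

Fix a global minimizer $z^*$ of the SAFFP, and put $t^*=t(z^*)\in S^0$.

### 3.1. Region reduction in the outer space

Let $l_m=\min_\Lambda N_m$. Given a rectangle $S$ and an upper bound $UB\ge v$, put

$$
RLB=\sum_m\min\{l_m\underline s_m,\ l_m\overline s_m\}.
$$

The reduction discards $S$ if $RLB>UB$. Otherwise it shrinks $S$ to a subrectangle by removing, for each $m$, the points with

$$
s_m>\underline s_m+\frac{UB-RLB}{l_m}\quad\text{if }l_m>0,\qquad
s_m<\overline s_m+\frac{UB-RLB}{l_m}\quad\text{if }l_m<0.
$$

**Theorem 2.** The reduction never removes $t^*$.

*Proof.* For $s\in S$, the difference $\sum_m l_ms_m-RLB$ is the sum of the nonnegative terms $l_ms_m-\min\{l_m\underline s_m,l_m\overline s_m\}$. A point is removed only when one of these terms exceeds $UB-RLB$, and then $\sum_m l_ms_m>UB$. But $t^*_m>0$ gives $\sum_m l_mt_m^*\le F(z^*)\le UB$. □

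### 3.2. The branch-and-reduction algorithm

The algorithm maintains a list $P$ of rectangles and an incumbent point of $\Lambda$, whose objective value is $UB$. We write $z^k$ for the incumbent after $k$ iterations, that is, after $k$ bisections. Ties are broken arbitrarily.

**Step 0.** Choose $\epsilon\ge0$ and solve ARP$(S^0)$. Set $z^0=z_{S^0}$, $P=\{S^0\}$ and $k=0$.

**Step 1.** Delete from $P$ every $S$ with $LB(S)\ge UB-\epsilon$. If $P$ is empty, stop and return $z^k$.

**Step 2.** Take out of $P$ a rectangle $S^k$ with the least lower bound, and bisect it at the midpoint of a longest edge.

**Step 3.** Reduce both halves, and solve the relaxations of the rectangles that remain.

**Step 4.** For each of these rectangles $S$ with $LB(S)<UB$, add $S$ to $P$, and make $z_S$ the incumbent if $F(z_S)\le UB$. Then increase $k$ by one and return to Step 1.

**Remark 1.** This is the algorithm of [6, Section 3.2], with its deletion and stopping tests collected in Step 1. The printed Step 4 there has inconsistent indices and leaves the loop over the two halves after an update. We read it as examining both halves, as the analysis in [6] does in its inequality (6).

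### 3.3. Convergence analysis

**Theorem 3.** Let $\epsilon\ge0$. If the algorithm stops after $k$ iterations, then $z^k$ and $(z^k,t(z^k))$ are $\epsilon$-globally optimal for the SAFFP and the EBOP$(S^0)$, respectively. If it does not stop, then $\epsilon=0$,

$$
\lim_{k\to\infty}F(z^k)=\lim_{k\to\infty}LB(S^k)=v,
$$

and every accumulation point of the feasible sequence $\{z^k\}$ is a global minimizer of the SAFFP.

*Proof.* As long as $UB>v+\epsilon$, some rectangle containing $t^*$ survives. Indeed, such a rectangle has $LB\le v<UB-\epsilon$ by Theorem 1(i), so it passes the tests in Steps 1 and 4. When it is bisected, one of the reduced halves contains $t^*$ by Theorem 2. Thus the algorithm can stop only when $F(z^k)\le v+\epsilon$, which is the first assertion.

Every selected rectangle satisfies $LB(S^k)\le v$. If $UB>v+\epsilon$, this follows from the preceding paragraph and the choice in Step 2. Otherwise Step 1 gives $LB(S^k)<UB-\epsilon\le v$. Also, when $S^k$ entered the list, $UB$ became at most $F(z_{S^k})$, and $UB$ never increases. By Theorem 1(ii),

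$$
LB(S^k)\le v\le F(z^k)\le F(z_{S^k})\le LB(S^k)+\gamma W(S^k).\tag{3}
$$

Suppose that the algorithm does not stop. The $S^k$ are distinct nodes of the binary search tree, which has finitely many nodes at each depth, so their depths tend to infinity. A longest edge of $S$ has length at least $W(S)/q$, and reduction lengthens no edge. Hence each child $S'$ of $S$ satisfies

$$
W(S')\le\Big(1-\frac1{2q}\Big)W(S).
$$

It follows that $W(S^k)\to0$, and (3) gives both limits. Since $F(z^k)-LB(S^k)>\epsilon$ for all $k$, we must have $\epsilon=0$. Finally, $\Lambda$ is closed and $F$ is continuous on it, so every accumulation point of $\{z^k\}$ is feasible and has value $v$. □

### 3.4. Complexity results

Let $\delta_j=\max_\Lambda z_j$ and $\beta=\max_m\big(|d_m|+\sum_j|h_{mj}|\delta_j\big)$. Theorem 4 of [6] claims that an $\epsilon$-optimal point is found within

$$
2^{\sum_{m=1}^q\lceil\log_2(q\beta w_m(S^0)/\epsilon)\rceil}-1\tag{4}
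$$

iterations. Section 4 disproves this. The form of the bound is nevertheless correct, once $\beta$ is replaced by $\gamma$ and negative terms in the exponent are replaced by zero.

**Theorem 4.** Let $\epsilon>0$, and for $c\ge0$ put

$$
p_m(c)=\left\lceil\log_2\max\Big\{1,\frac{qc\,w_m(S^0)}{\epsilon}\Big\}\right\rceil,\qquad K(c)=2^{\sum_m p_m(c)}-1.
$$

**(i)** The algorithm stops with an $\epsilon$-globally optimal point after at most $K(\gamma)$ iterations.

**(ii)** If all $g_{mj}\ge0$ and all $f_m\ge0$, it does so after at most $K(\beta)$ iterations.

*Proof.* Suppose that $c\ge0$ satisfies

$$
F(z_S)\le LB(S)+cW(S)\tag{5}
$$

whenever ARP$(S)$ is feasible. If $S^k$ is bisected along edge $m$, then

$$
\epsilon<F(z^k)-LB(S^k)\le cW(S^k)\le qc\,w_m(S^k).
$$

This is impossible once edge $m$ has been halved $p_m(c)$ times on the path from the root. Each path therefore contains at most $\sum_m p_m(c)$ bisected nodes, and the binary tree contains at most $K(c)$ of them. The returned point is $\epsilon$-optimal by Theorem 3.

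Theorem 1(ii) gives (5) with $c=\gamma$, which proves (i).

Under the sign conditions of (ii), every feasible pair $(z,s)$ of ARP$(S)$ satisfies

$$
\underline s_mD_m\le D_m^L\le1\le D_m^U\le\overline s_mD_m,
$$

so $t(z)\in S$. Comparing $t_m(z)N_m(z)$ with $N_m^L(z,s)$ term by term now gives

$$
\frac{N_m}{D_m}-N_m^L\le w_m(S)\Big(|d_m|+\sum_j|h_{mj}|z_j\Big)\le\beta\,w_m(S).
$$

Thus (5) holds with $c=\beta$. □

**Remark 2.** One may modify the algorithm by adding to ARP$(S)$ the $2q$ linear constraints $\underline s_mD_m(z)\le1\le\overline s_mD_m(z)$. They say exactly that $t(z)\in S$. Theorem 1 remains valid, and the proof of (ii) gives the bound $K(\beta)$ for the modified algorithm with coefficients of any sign.

## 4. A numerical counterexample

The following instance can be computed exactly. Fix an integer $r\ge3$, put $M=2^r$, and consider

$$
\min\ \frac{z_1+2}{z_1+z_2-z_3+1}\quad\text{s.t.}\quad0\le z_1\le1,\quad z_2=z_3=M,
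$$

with $\epsilon=3/8$. Here $q=1$, $v=3/2$, $S^0=[1/2,1]$, $l_1=2$ and $\beta=3$. The bound (4) equals $3$ for every $r$.

On an interval $S=[\underline s,\overline s]\subseteq S^0$ of length $w$, the relaxation is

$$
\min\ \underline s z_1+2s\quad\text{s.t.}\quad s+\underline s z_1-Mw\le1\le s+\overline s z_1+Mw,\quad0\le z_1\le1,\quad s\in S.
$$

If $Mw\ge1/2$, the point $(z_1,s)=(0,\underline s)$ is feasible, and it is then the unique optimum. In this case

$$
LB(S)=2\underline s,\qquad F(z_S)=2,\qquad t(z_S)=1.
$$

While $UB=2$, the reduction can remove only points with $2s>2$, so it removes nothing. By induction, every interval created in the first $r$ iterations has length at least $2^{-r-1}$, and hence satisfies $Mw\ge1/2$. The leftmost interval has the least lower bound, so

$$
S^k=\big[\tfrac12,\ \tfrac12+2^{-k-1}\big],\qquad LB(S^k)=1,\qquad F(z^k)=2\qquad(0\le k\le r).
$$

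This has three consequences.

1. We have $t(z_{S^1})=1\notin S^1$. The inclusion used in Sections 3.3 and 3.4 of [6] can therefore fail.
2. The interval $S^2$ has length $1/8=\epsilon/(q\beta)$, yet $UB-LB(S^2)=1>\epsilon$. This refutes the gap estimate in [6, Section 3.4], which is also numbered Theorem 3 there.
3. After $r$ iterations, the incumbent still has error $1/2>\epsilon$. Since $r$ is arbitrary, neither (4) nor any other bound depending only on $q$, $\beta$, $S^0$ and $\epsilon$ holds for all instances.

The example is consistent with Theorem 4: one denominator coefficient is negative, and $\gamma\ge4M$.

## 5. Conclusions

The convergence theorem of [6] holds in its full generality. It follows from identity (2), the survival of one optimal point, and the contraction of the sum of the edge lengths. The published iteration bound does not hold in general. For $\epsilon>0$, the bound $K(\gamma)$ is always valid, and $K(\beta)$ is valid if the denominators have nonnegative coefficients and constant terms, or if the relaxation is strengthened as in Remark 2.
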